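# ORIENTATION-CONSTRAINED PROJECTIVE CLUSTERING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine which constraints on the directions of the flats allow small coresets for $(j,k,z)$-projective clustering of arbitrary real inputs. Let the directions come from a family $\mathcal D$ of $j$-dimensional subspaces of $\mathbb R^d$ with finitely many connected components, for instance any semialgebraic family. The answer depends on one number, the *crossing ratio* $H$, which is defined by comparing three members of $\mathcal D$ at a time. If $H=\infty$, then already for $k=2$ there are inputs of every size from which no point can be dropped. If $H<\infty$, then total sensitivity and coreset size are $O(\log n)$ for every fixed $k$, with a coefficient polynomial in $\log H$. For $k\ge3$, a factor $\log H$ is necessary. Lines and axis-aligned flats both have $H=1$. We also determine how large a connected family with $H<\infty$ can be. After its common subspace is factored out, it can have $m$ smooth parameters if and only if there is a nonsingular bilinear map $\mathbb R^m\times\mathbb R^j\to\mathbb R^{d-j}$. For $d=2j$, the maximum is the Radon–Hurwitz number of $j$.

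## 1 INTRODUCTION

Projective clustering approximates a point set by a union of $k$ flats (affine subspaces) of dimension $j$. Many models constrain the directions of these flats. Cluster-specific feature selection uses coordinate subspaces (Aggarwal et al., 1999). Signals observed up to a complex gain lie near complex lines. Point correspondences produced by several rigid bodies lie near translated graphs of rotations.

We treat such constraints together. For $1\le j<d$, let $\mathrm{Gr}(j,d)$ be the space of $j$-dimensional linear subspaces of $\mathbb R^d$. An *orientation family* is a nonempty set $\mathcal D\subseteq\mathrm{Gr}(j,d)$. A *query* is a tuple $F=(F_1,\dots,F_k)$ of flats $F_i=a_i+W_i$ with $a_i\in\mathbb R^d$ and $W_i\in\mathcal D$. For fixed $z\ge1$, its cost on a finite multiset $X\subset\mathbb R^d$ is

$$\phi_F(X)=\sum_{x\in X}\phi_F(x),\qquad \phi_F(x)=d(x,F)^z,\qquad d(x,F)=\min_{i}d(x,F_i).$$

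For $\epsilon\in(0,1)$, an *$\epsilon$-coreset* is a subset of $X$ with nonnegative weights whose weighted cost lies in $(1\pm\epsilon)\phi_F(X)$ for every query $F$. The *sensitivity* of a point and the *total sensitivity* (Langberg & Schulman, 2010) are

$$\sigma_X(x)=\sup_F\frac{\phi_F(x)}{\phi_F(X)},\qquad S(X)=\sum_{x\in X}\sigma_X(x),$$

where $0/0=0$. Over all $X$ with at most $n$ points, let $S_n$ be the supremum of $S(X)$, and let $C_n(\epsilon)$ be the worst-case size of a smallest $\epsilon$-coreset.

With unconstrained directions, small coresets need not exist, even for two planes in $\mathbb R^3$ (Har-Peled, 2004). The general positive results therefore assume bounded integer coordinates (Edwards & Varadarajan, 2005; Varadarajan & Xiao, 2012b; Tukan et al., 2022). Two families are known to have total sensitivity $\Theta(\log n)$ on arbitrary real inputs. One is the family of all lines (Varadarajan & Xiao, 2012a). The other is the family of coordinate subspaces, treated in the paper that prompted this work (Anonymous, 2027). The first proof relies on the flats being one-dimensional. The second splits each distance into coordinates and reduces to set clustering. Neither indicates what happens for other families.

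This leads to our question: *exactly which orientation constraints remove the need for assumptions on the input?* We answer it for every family with finitely many connected components. This includes every constraint given by finitely many polynomial equations and inequalities.

**Our Results.** The *crossing ratio* $H=H(\mathcal D)$ is the least $H\ge1$ with the following property. Whenever $V$ and $W$ lie in the same connected component of $\mathcal D$ and $U\in\mathcal D$,

$$d(x,W)\le H\,d(x,U)\ \text{ for all }x\in V,\quad\text{or}\quad d(x,U)\le H\,d(x,W)\ \text{ for all }x\in V. \tag{1}$$

If no such number exists, $H=\infty$. In words, $W$ and $U$ cannot divide $V$ between them so that each is much closer than the other to some part of $V$. The definition involves neither $k$, $z$, nor a data set.

**Theorem 1** (Summary of Theorems 4 and 10 and Lemmas 12 and 13)**.** *Let $\mathcal D$ have at least two members and $c<\infty$ connected components. Fix $k\ge2$, $z\ge1$ and $\epsilon\in(0,1)$.*

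*(a) If $H=\infty$, then $S_n=C_n(\epsilon)=n$ for every $n$.*

*(b) If $H<\infty$, then for $n\ge2$,*

$$\Omega_z(\log n)\le S_n\le c^k\,(2j\log 2H)^{O_z(jk^2\log k)}\log n,$$

$$\Omega_{z,\epsilon}(\log n)\le C_n(\epsilon)\le c^{2k}\,(2j\log 2H)^{O_z(jk^2\log k)}\,\frac{d}{\epsilon^2}\,\log n.$$

*For $k\ge3$ and sufficiently large $n$, both lower bounds improve by a factor $\log 2H$.*

The hard queries in part (a) are pairs of linear subspaces. The same criterion therefore decides whether subspace clustering through the origin has sublinear coresets. Table 1 applies the criterion to several families.

| Orientation family | $H$ | $C_n(\epsilon)$ |
|---|---|---|
| Any finite family, such as the coordinate subspaces | $1$ | $\Theta(\log n)$ |
| Coordinate subspaces and any arc starting at one of them, $j\ge2$ | $\infty$ | $n$ |
| All real, all complex, or all quaternionic lines | $1$ | $\Theta(\log n)$ |
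| Infinitely many hyperplanes with no common $(d-2)$-subspace | $\infty$ | $n$ |
| Graphs of the maps in $SO(2)$ | $1$ | $\Theta(\log n)$ |
| Graphs of the maps in $O(2)$, or in $SO(3)$ | $\infty$ | $n$ |
| Graphs of $\mathrm{diag}(t,t^2)$, $0\le t\le1$ | $\le3\sqrt2$ | $\Theta(\log n)$ |
| Graphs of $\mathrm{diag}(t,t^2)$, $-1\le t\le1$ | $\infty$ | $n$ |

Table 1: Worst-case coreset size for $k\ge2$, with all parameters except $n$ fixed. Each family is assumed to have at least two members and finitely many components. The entries are verified in Appendix C.3.

The second row shows that the axis-aligned theorem fails once a single coordinate subspace may tilt continuously, however slightly. The rotation rows show that fitting $k$ rigid motions to point correspondences has logarithmic coresets in the plane and no nontrivial coresets in space.

Our second result describes the geometry of the connected families that admit small coresets. The *core* of $\mathcal D$ is the intersection of all its members. Distances ignore the core, so it can be factored out. A bilinear map is *nonsingular* if it vanishes only when one of its arguments does.

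**Theorem 2** (Summary of Theorems 16, 18 and 19)**.** *Consider connected families $\mathcal D\subseteq\mathrm{Gr}(j,d)$ with core $\{0\}$ and $H<\infty$.*

*(a) Distinct members of such a family intersect only in $0$.*

*(b) Such a family can contain a smooth manifold of dimension $m\ge1$ if and only if there is a nonsingular bilinear map $\mathbb R^m\times\mathbb R^j\to\mathbb R^{d-j}$.*

*(c) If such a family is a closed manifold of dimension $d-j$, then $j\in\{1,2,4,8\}$. All four values occur.*

Thus at most $d-j$ of the $j(d-j)$ degrees of freedom of a direction can be kept. For $d=2j$, the exact maximum for a core-free connected family is the Radon–Hurwitz number $\rho(j)\le2\log_2j+2$.

Theorem 1 has two limitations. First, it does not determine the exponent of $\log H$, and for coordinate subspaces its dependence on $j$ and $k$ is worse than that of Anonymous (2027). Second, the hypothesis on components cannot simply be dropped. The rational subspaces form a totally disconnected family, so they have $H=1$, but they are dense in $\mathrm{Gr}(j,d)$.

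### 1.1 Other Related Work

Coresets for $k$ lines go back to Agarwal et al. (2005) and Feldman et al. (2006). For $k=1$, see Lin et al. (2026) and the references there. Coresets for weighted centers (Feldman & Schulman, 2012), combined with projection onto an optimal solution, offer another route to the isoclinic families of Lemma 15. That reduction does not cover the seventh row of Table 1. Jubran et al. (2020) and Braverman et al. (2021) study related problems in which the inputs are finite sets or axis-aligned flats.

Several of our tools are borrowed. Projection onto a solution and peeling into layers appear in Varadarajan & Xiao (2012a;b). The symmetry argument in Lemma 9 follows the inference-dimension method of Kane et al. (2017). The recursion in Lemma 6 is the standard passage from homogeneous pairs to homogeneous sets (Alon et al., 2005), and Lemma 7 is a form of the familiar volume-doubling argument. Our hard instances adapt the exponentially spaced points of Har-Peled (2004) and the multiscale groups of Anonymous (2027). Nonsingular bilinear maps were used as obstructions to skew configurations by Ghomi & Tabachnikov (2008) and Ovsienko & Tabachnikov (2013).

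## 2 PRELIMINARIES

**Notation.** Logarithms have base 2 unless indicated. For a linear subspace $W$, write $|x|_W=d(x,W)$. This is a seminorm in $x$, is at most $\|x\|_2$, and is continuous in $W$. If the flat $A$ has direction $W$ and $\sum_i\lambda_i=1$, then

$$d(x,A)-d(y,A)\le|x-y|_W\le d(x,A)+d(y,A),\qquad d\Big(\sum_i\lambda_ix_i,A\Big)\le\sum_i|\lambda_i|\,d(x_i,A). \tag{2}$$

The lower and upper bounds use the crossing ratio through the two parts of the next lemma, respectively.

**Lemma 3.** *(a) If $1\le h<H$, there are $V,W$ in one component of $\mathcal D$, a member $U\in\mathcal D$, and $u,v\in V$ such that*

$$|u|_W=|v|_U=h,\qquad |u|_U\le1,\qquad |v|_W\le1.$$

*(b) Let $H<\infty$, let $V,W$ lie in one component, and let $U\in\mathcal D$. If $u,v\in\mathbb R^d$ satisfy $|u|_V,|v|_V,|u|_U,|v|_W\le r$, then $\min\{|u|_W,|v|_U\}\le3Hr$.*

See Appendix A.1 for the proof.

## 3 UPPER BOUNDS ON SENSITIVITY AND CORESET SIZE

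In this section $k\ge2$, $H<\infty$, and $\mathcal D$ has $c$ components. We bound the number of points that can each be singled out from the rest by some query. From many such points we extract an ordered configuration that uses two flats per point, and we show that a long configuration of this kind violates (1). These two steps are proved here. Appendix A contains the passage to sensitivities and coresets.

### 3.1 From isolated points to ladders

Set

$$\Gamma=8(j+1)^2,\qquad L=10j\log(6jH),\qquad g=\log\big(3(j+2)^2k^{2j+6}\big),\qquad N_0=1+\big\lfloor kc^kL^{k^2g}\big\rfloor.$$

**Theorem 4.** *For every $n\ge1$, we have $S_n\le48N_0\Gamma^z(1+\log_{3/2}n)$.*

A point $x$ is *dominated* by a finite sequence $T$ of points if $d(x,F)\le\Gamma\max_{y\in T}d(y,F)$ for every query $F$. A sequence of at least two points is *isolated* if no entry is dominated by the remaining entries. The main estimate is the following.

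**Lemma 5.** *Every isolated sequence has length at most $N_0$.*

A *ladder* of length $m$ consists of points $p_1,\dots,p_m$ in a $j$-dimensional flat, numbers $r_t\ge0$, and subspaces $W_t,U_t\in\mathcal D$ for $t\in[m]$. All $W_t$ must lie in one component, all $U_t$ must lie in one component, and

$$\begin{aligned}
|p_s-p_{s'}|_{W_t}&\le r_t\quad(s,s'<t), &\qquad |p_t-p_{t-1}|_{W_t}&>2jr_t\quad(t>1),\\
|p_s-p_{s'}|_{U_t}&\le r_t\quad(s,s'>t), & |p_t-p_{t+1}|_{U_t}&>2jr_t\quad(t<m).
\end{aligned}\tag{3}$$

Reversing the order and exchanging $W_t$ with $U_t$ gives another ladder.

**Lemma 6.** *If there is an isolated sequence of length $N$, then there is a ladder of length at least $\big((N-1)/(kc^k)\big)^{1/(k^2g)}$.*

*Proof.* Let $x_1,\dots,x_N$ be isolated. For each $t$, choose a query $F^t$ with

$$d(x_t,F^t)>\Gamma w_t,\qquad\text{where } w_t=\max_{s\ne t}d(x_s,F^t).$$

*Step 1: projection.* Let $t_0$ minimize $w_t$. One flat $E$ of $F^{t_0}$ is within distance $w_{t_0}$ of at least $(N-1)/k$ of the points. Keep those points, and let $p_s$ be the orthogonal projection of $x_s$ onto $E$. For retained indices $s\ne t$,

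$$d(p_s,F^t)\le2w_t,\qquad d(p_t,F^t)>(\Gamma-1)w_t. \tag{4}$$

By pigeonholing, there is a set $Q_0$ of at least $(N-1)/(kc^k)$ retained indices such that, for each $a\in[k]$, the directions of the flats $F^t_a$ with $t\in Q_0$ lie in one component.

*Step 2: homogeneous pairs.* Write $s\to_a t$ if $d(p_s,F^t_a)\le2(j+1)w_t$, and put $\eta=k^{-(j+3)}/(j+2)$. Let $I,J\subseteq Q_0$ be disjoint and nonempty. We claim that there are $a\in[k]$, $I'\subseteq I$ and $J'\subseteq J$ such that

$$|I'|\ge\eta|I|,\qquad |J'|\ge\eta|J|,\qquad s\to_at\quad\text{for all }s\in I',\ t\in J'.$$

By (4), each $t\in J$ has an index $a$ for which $I_t=\{s\in I:d(p_s,F^t_a)\le2w_t\}$ has at least $|I|/k$ elements. The same $a$ works for all $t$ in some $J_0\subseteq J$ with $|J_0|\ge|J|/k$.

For $T\in I^{j+1}$, let $Z(T)$ be the set of $s\in I$ for which $p_s$ is an affine combination of the points indexed by $T$ with coefficients in $[-1,1]$. Among any $j+2$ points of $E$, repetitions allowed, one is such a combination of the others. To see this, divide an affine dependence by its coefficient of largest absolute value.

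Draw $s$ and the entries of $T$ independently and uniformly from $I$. For $t\in J_0$, all $j+2$ indices fall in $I_t$ with probability at least $k^{-(j+2)}$. Conditional on this event they are exchangeable. Hence

$$\Pr[T\subseteq I_t\text{ and }s\in Z(T)]\ge\frac{k^{-(j+2)}}{j+2}.$$

Summing over $t\in J_0$ shows that some $T$ satisfies

$$\frac{|\{t\in J_0:T\subseteq I_t\}|}{|J|}\cdot\frac{|Z(T)|}{|I|}\ge\eta.$$

Both factors are at most 1, so both are at least $\eta$. Take $J'=\{t\in J_0:T\subseteq I_t\}$ and $I'=Z(T)$. The last inequality in (2) gives $s\to_at$ for $s\in I'$ and $t\in J'$, proving the claim.

*Step 3: recursion.* For nonempty $Q\subseteq Q_0$ and $a,b\in[k]$, consider sequences of distinct indices from $Q$ in which $s\to_at$ and $t\to_bs$ whenever $s$ precedes $t$. Let $\Lambda_{a,b}(Q)$ be the greatest length of such a sequence, and let $\Pi(Q)=\prod_{a,b}\Lambda_{a,b}(Q)$.

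We show by induction that $\Pi(Q)\ge|Q|^{1/g}$. This is clear when $|Q|=1$. Otherwise, split $Q$ into two parts of size at least $|Q|/3$ and apply Step 2 once in each direction. We obtain $a,b$ and disjoint nonempty sets $I,J\subset Q$, each of size at least $\eta^2|Q|/3$, with $s\to_at$ and $t\to_bs$ for all $s\in I$ and $t\in J$.

Concatenation gives $\Lambda_{a,b}(Q)\ge\Lambda_{a,b}(I)+\Lambda_{a,b}(J)$. All other factors of $\Pi$ are monotone under inclusion. Since $g=\log(3/\eta^2)$,

$$\Pi(Q)\ge\Pi(I)+\Pi(J)\ge2\big(\eta^2|Q|/3\big)^{1/g}=|Q|^{1/g}.$$

Consequently, $\Lambda_{a,b}(Q_0)\ge|Q_0|^{1/(k^2g)}$ for some $a,b$. Relabel a corresponding sequence as $1,\dots,m$. Let $W_t$ and $U_t$ be the directions of $F^t_a$ and $F^t_b$, and let $r_t=4(j+1)w_t$. The upper bounds in (3) follow from (2). The strict lower bounds follow from (2) and (4), because $\Gamma-1-2(j+1)\ge8j(j+1)$. □

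### 3.2 Ladders and the crossing ratio

We first bound the length of a one-sided configuration in which no seminorm is very large on the later vectors.

**Lemma 7.** *Let $R\ge1$. Let $y_1,\dots,y_b$ be vectors in a $j$-dimensional space, and let $q_1,\dots,q_b$ be seminorms on it with*

$$q_a(y_a)=1,\qquad q_a(y_{a'})\le\frac1{2j}\quad(a'<a),\qquad q_a(y_{a'})\le R\quad(a'>a).$$

*Then $b\le j\log(2jR)$.*

*Proof.* Assume $b\ge1$. After factoring out the common kernel, $\max_aq_a$ is a norm on a space of dimension $j'$, where $1\le j'\le j$. Let $K$ be its unit ball, and let $K_a=\frac1{2j}K\cup\{y_1,\dots,y_a\}$. Let $\Delta_a>0$ be the largest absolute determinant of $j'$ vectors from $K_a$.

Write $y_a=\sum_i\lambda_ie_i$ in a basis from $K_{a-1}$ that attains $\Delta_{a-1}$. Since $q_a\le1/(2j)$ on $K_{a-1}$ and $q_a(y_a)=1$, some $|\lambda_i|$ is at least 2. Replacing $e_i$ by $y_a$ shows that $\Delta_a\ge2\Delta_{a-1}$. On the other hand, $K_b\subseteq RK=2jR\,K_0$. Hence $2^b\Delta_0\le\Delta_b\le(2jR)^{j}\Delta_0$. □

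In a long ladder, Lemma 7 forces $W_t$ to be far from some later difference and $U_t$ to be far from some earlier one. The ladder itself also supplies a third subspace $V$ close to both differences.

**Lemma 8.** *Every ladder has length at most $L$.*

*Proof.* Let the ladder have length $m$, and let $t^*$ minimize $r_t$. After reversing the ladder if necessary, $m':=t^*-1\ge(m-1)/2$. Put $V=W_{t^*}$. Then $V$ lies in the component of every $W_t$, and

$$|p_s-p_{s'}|_V\le r_{t^*}\le r_t\qquad(s,s',t\le m').$$

Every $t\le m'$ has at least one of two types:

1. $|p_s-p_{s'}|_{W_t}\le3Hr_t$ whenever $t<s,s'\le m'$.
2. $|p_s-p_{s'}|_{U_t}\le3Hr_t$ whenever $s,s'<t$.

Indeed, suppose that a difference $u$ violates the first condition and a difference $v$ violates the second. By (3), $|u|_{U_t}\le r_t$ and $|v|_{W_t}\le r_t$. Also $|u|_V,|v|_V\le r_t$. This contradicts Lemma 3(b).

Consider the indices $t_1<\dots<t_b$ in $\{2,\dots,m'-1\}$ that have type 1 and a given parity. Set

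$$y_a=p_{t_a}-p_{t_a-1},\qquad q_a(y)=|y|_{W_{t_a}}\big/|y_a|_{W_{t_a}}.$$

The denominator exceeds $2jr_{t_a}$. For $a'<a$, both endpoints of $y_{a'}$ precede $t_a$, so $q_a(y_{a'})\le1/(2j)$. For $a'>a$, both endpoints follow $t_a$ by parity, so $q_a(y_{a'})\le3H$. The vectors $y_a$ lie in a $j$-dimensional space, and Lemma 7 gives $b\le j\log(6jH)$.

For type 2, list the indices in decreasing order and use $y_a=p_{t_a}-p_{t_a+1}$ and $U_{t_a}$. The same bound follows. With two types and two parities, $m'-2\le4j\log(6jH)$. Thus $m\le2m'+1\le8j\log(6jH)+5\le L$. □

Lemmas 6 and 8 give $N-1\le kc^kL^{k^2g}$, which proves Lemma 5.

### 3.3 From isolation to sensitivity and coreset size

Lemma 5 lets us divide any input into a few layers, such that charging each point the largest cost in its layer overestimates the total by only a bounded factor.

**Lemma 9.** *Every multiset $X$ of $n$ points has a partition into at most $1+\log_{3/2}n$ nonempty layers $X_0,X_1,\dots$ such that every query $F$ satisfies*

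$$\sum_l|X_l|\max_{x\in X_l}\phi_F(x)\le48N_0\Gamma^z\,\phi_F(X).$$

The proof is in Appendix A.2. Each point of $X_l$ therefore has sensitivity at most $48N_0\Gamma^z/|X_l|$, and summing proves Theorem 4. Uniform sampling within the layers gives the coreset, as shown in Appendix A.3.

**Theorem 10.** *For $n\ge2$ and $\epsilon\in(0,1)$,*

$$C_n(\epsilon)=O\big(\epsilon^{-2}N_0^2\,\Gamma^{2z}\,jdk\log k\cdot\log n\big).$$

**Remark 11.** For a finite family, $c$ can be replaced by the largest number of distinct restrictions of the seminorms $|\cdot|_W$ to a single member of $\mathcal D$. In Step 1 of Lemma 6, pigeonhole on the restrictions to the direction of $E$. In Lemma 8, $|\cdot|_{W_t}$ and $|\cdot|_V$ then agree on all differences, so every index has type 1. Coordinate subspaces have at most $2^j$ restrictions. This recovers the dimension-free bound $S_n=O_{j,k,z}(\log n)$ of Anonymous (2027).

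## 4 LOWER BOUNDS ON SENSITIVITY AND CORESET SIZE

The next two lemmas hold for every orientation family and every $z\ge1$. Throughout, $\delta\in(0,1/4)$ and $0<\epsilon\le1-4\delta$. Full proofs are in Appendix B.

**Lemma 12.** *Let $k\ge2$ and $m\ge1$, and suppose that $H>(1+8/\delta)^{4m}$. Then there is a set $X$ of $m$ points in a plane such that $S(X)\ge m/(1+\delta)$ and every $\epsilon$-coreset contains all of $X$.*

*Proof sketch.* Take $V,W,U,u,v$ from Lemma 3(a). The larger of the distances from $u$ and $v$ to a subspace is $0$ at $V$ and $h$ at $W$. By connectedness, it takes every intermediate value on $\mathcal D$. Up to symmetry, this gives members $W_1,\dots,W_m$ whose distances from $u$ decrease geometrically. We place $m$ points in the span of $u$ and $v$, with growing $u$-coordinate and shrinking $v$-coordinate. The subspace $W_i$ is close to the points before the $i$th, and $U$ is close to those after it. Both are comparatively far from the $i$th point. □

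If $H=\infty$, we may take $m=n$ and $\delta$ arbitrarily small. This proves Theorem 1(a).

**Lemma 13.** *There is an integer $B=B(z,\delta)\ge2$ such that both $C_n(\epsilon)$ and $2S_n$ are at least*

*(a) $\lfloor\log_Bn\rfloor$, if $k\ge2$ and $|\mathcal D|\ge2$;*

*(b) $m\lfloor\log_B(n/m)\rfloor$, if $k\ge3$, $1\le m\le n$ and $H>B^{8m}$.*

*Proof sketch.* Repeat one point, or the configuration of Lemma 12, at geometrically increasing scales with geometrically decreasing multiplicities. All copies lie in one member $V$. A parallel translate of $V$ caps all distances at a chosen scale. Smaller copies then contribute little because they are close to the query, and larger copies contribute little because they have few points. □

The lower bounds in Theorem 1(b) follow from part (a) and, when $H>B^8$, from part (b) with the largest $m$ satisfying $B^{8m}<H$.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. It has not been checked by a human referee or a proof assistant.

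## A PROOFS FOR THE UPPER BOUNDS

### A.1 Proof of Lemma 3

(a) Condition (1) fails with constant $h$ for some admissible triple $V,W,U$. Hence there are $u,v\in V$ with $|u|_W>h|u|_U$ and $|v|_U>h|v|_W$. Rescale them separately so that $|u|_W=|v|_U=h$.

(b) Suppose that the first alternative of (1) holds. Let $\bar u$ be the orthogonal projection of $u$ onto $V$. Since $\|u-\bar u\|_2\le r$,

$$|u|_W\le r+|\bar u|_W\le r+H|\bar u|_U\le r+2Hr\le3Hr.$$

Under the second alternative, the same calculation bounds $|v|_U$. □

### A.2 Proof of Lemma 9

Let $Y$ be a nonempty multiset. For $x\in Y$, let $\theta(x)$ be the probability that $x$ is dominated by $2N_0-1$ independent uniform samples from $Y$.

In any sequence of $2N_0$ points, consider the entries that are not dominated by the others. If there are at least two, they form an isolated sequence. By Lemma 5, there are therefore at most $N_0$ of them. Applying this to $2N_0$ independent samples and using exchangeability shows that the average of $\theta$ is at least $1/2$. Hence at least $\lceil|Y|/3\rceil$ points satisfy $\theta(x)\ge1/4$.

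Suppose that $\theta(x)\ge1/8$, and fix a query $F$. Every sequence dominating $x$ contains a point $y$ with $\Gamma^z\phi_F(y)\ge\phi_F(x)$. A union bound over the samples gives

$$\big|\{y\in Y:\Gamma^z\phi_F(y)\ge\phi_F(x)\}\big|\ge\frac{|Y|}{16N_0}. \tag{5}$$

Start with $Y_0=X$. Let $X_l$ consist of $\lceil|Y_l|/3\rceil$ points with $\theta\ge1/8$ relative to $Y_l$, and set $Y_{l+1}=Y_l\setminus X_l$. Since $|Y_{l+1}|\le\frac23|Y_l|$, there are at most $1+\log_{3/2}n$ layers.

Fix $F$ and put $M_l=\max_{x\in X_l}\phi_F(x)$. For $0\le\tau<\max_lM_l$, let $l_0$ be the first index with $M_{l_0}>\tau$. Applying (5) to a point attaining $M_{l_0}$ yields

$$\sum_{l:M_l>\tau}|X_l|\le|Y_{l_0}|\le16N_0\,\big|\{y\in X:\Gamma^z\phi_F(y)>\tau\}\big|.$$

Integrating over $\tau$ gives $\sum_l|X_l|M_l\le16N_0\Gamma^z\phi_F(X)$, which implies the stated bound. □

For a fixed semialgebraic $\mathcal D$ and fixed $k$, this construction is efficient. By quantifier elimination, one domination test takes $O(1)$ arithmetic operations and comparisons. With high probability, $O(\log n)$ tests per point estimate all values of $\theta$ within $1/16$. The third of the points with the largest estimates then forms a valid layer. Since the remaining sets shrink geometrically, all layers are found in $O(n\log n)$ operations.

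### A.3 Proof of Theorem 10

Consider the ranges $\{x:\phi_F(x)>\tau\}$. Describe $F_i$ by a point $a_i$ and an orthonormal basis $e_{i,1},\dots,e_{i,j}$ of its direction. Membership in a range is the conjunction of the inequalities

$$\|x-a_i\|_2^2-\sum_{s=1}^j\langle x-a_i,e_{i,s}\rangle^2>\tau^{2/z},\qquad i\in[k].$$

Treating $\tau^{2/z}$ as one parameter, these have degree at most 4 in $P=kd(j+1)+1$ parameters. A fixed Boolean combination of $k$ such inequalities has VC dimension $D=O(P\log 2k)$ (Anthony & Bartlett, 1999, Theorem 8.3).

Put $\xi=\epsilon/(48N_0\Gamma^z)$. By Li et al. (2001), there is a multiset $Z_l$ of $O(D/\xi^2)$ points from $X_l$ whose fraction in every range differs from that of $X_l$ by at most $\xi$. Give each point of $Z_l$ weight $|X_l|/|Z_l|$.

Integrating over $\tau\in[0,M_l]$ shows that the weighted cost of $Z_l$ differs from $\phi_F(X_l)$ by at most $\xi|X_l|M_l$. By Lemma 9, these errors sum to at most $\epsilon\phi_F(X)$. The union of the weighted samples is the required coreset. □

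## B PROOFS FOR THE LOWER BOUNDS

Both constructions use the following observation, which also underlies Lemma 12 of Anonymous (2027).

**Lemma 14.** *Let $X$ be partitioned into $N$ groups, each consisting of copies of one point. Suppose that every group $G$ has a query $F_G$ with $\phi_{F_G}(G)>0$ and $\phi_{F_G}(X\setminus G)\le\delta\,\phi_{F_G}(G)$. Then $S(X)\ge N/(1+\delta)$, and every $\epsilon$-coreset meets every group.*

*Proof.* The query $F_G$ shows that each point of $G$ has sensitivity at least $1/((1+\delta)|G|)$. It also shows that a coreset puts total weight at most $\beta|G|$ on $G$, where $\beta=(1+\epsilon)(1+\delta)<4$. If the coreset misses $G$, this bound for the other groups makes its cost on $F_G$ at most

$$\beta\delta\,\phi_{F_G}(G)<4\delta\,\phi_{F_G}(G)\le(1-\epsilon)\phi_{F_G}(X),$$

a contradiction. □

Below, a query with fewer than $k$ flats is completed by repeating one of them.

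### B.1 Proof of Lemma 12

We give the construction for any $M\ge2$ with $h:=M^{4m}<H$. Take $V,W,U,u,v$ from Lemma 3(a). The continuous function

$$Y\longmapsto\max\{|u|_Y,|v|_Y\}$$

equals $0$ at $V$ and $h$ at $W$. Since $V$ and $W$ lie in one component, it attains each of the values $2M^{2l}$, $0\le l\le2m-2$, at some member of $\mathcal D$. These values lie in $[2,h/2]$.

For at least $m$ of these members, the same vector attains the maximum. If that vector is $v$, exchange the names of $u$ and $v$ and of $W$ and $U$. This preserves the distance relations in Lemma 3(a), and connectedness is not used again. We obtain $W_1,\dots,W_m\in\mathcal D$ and numbers $t_i\in[2,h/2]$ with

$$|u|_{W_i}=t_i\ge|v|_{W_i},\qquad t_i\ge M^2t_{i+1},\qquad|u|_U\le1,\qquad|v|_U=h.$$

Define

$$p_i=M^{-i}\Big(\frac u{t_i}+\frac vh\Big)\in V,\qquad f_i(x)=\min\{|x|_{W_i},|x|_U\},\qquad\omega_i=\tfrac12M^{-i}.$$

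The triangle inequality gives

$$|p_i|_{W_i}\ge M^{-i}(1-t_i/h)\ge\omega_i,\qquad|p_i|_U\ge M^{-i}(1-1/t_i)\ge\omega_i.$$

For $s\ge i$, we have $|p_s|_U\le M^{-s}(1/t_s+1)\le2M^{-s}$. For $s<i$,

$$|p_s|_{W_i}\le M^{-s}\Big(\frac{t_i}{t_s}+\frac{t_i}h\Big)\le2M^{-s}M^{-2(i-s)}.$$

Together, these estimates show that

$$f_i(p_i)\ge\omega_i,\qquad f_i(p_s)\le4\omega_iM^{-|s-i|}\qquad(i,s\in[m]). \tag{6}$$

Now take $M=1+8/\delta$. Then $\sum_{s\ne i}f_i(p_s)\le8\omega_i/(M-1)=\delta\omega_i$. In particular, the points are distinct. Since $z\ge1$, we also have $\sum_{s\ne i}f_i(p_s)^z\le\delta f_i(p_i)^z$. Apply Lemma 14 with singleton groups and the queries $(W_i,U)$. □

These queries also reveal, from $(1\pm\epsilon)$-estimates of the cost, which subset of $\{p_1,\dots,p_m\}$ was the input. When $H=\infty$, any data structure answering all queries therefore needs $\Omega(n)$ bits, whether or not it is a coreset.

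### B.2 Proof of Lemma 13

Let $B$ be a large integer and put $\lambda=B^{2/z}$.

(a) Choose distinct $V,W\in\mathcal D$, a vector $u\in V$ with $|u|_W=1$, and a unit vector $\nu\perp V$. Let $T=\lfloor\log_Bn\rfloor$. For $l\in[T]$, let $G_l$ consist of $B^{T-l}$ copies of $\lambda^lu$. There are at most $B^T\le n$ points in total.

Under the query $(W,V+\lambda^l\nu)$, the cost of $G_{l+e}$ divided by the cost of $G_l$ is

$$B^{-e}\min\{1,B^{2e}\}=B^{-|e|}.$$

The sum over $e\ne0$ is at most $2/(B-1)\le\delta$ for large $B$. Lemma 14 applies with $T$ groups.

(b) Use the construction of Appendix B.1 with $M=B^2$, and again choose a unit vector $\nu\perp V$. Let $T=\lfloor\log_B(n/m)\rfloor$. For $i\in[m]$ and $l\in[T]$, let $G_{i,l}$ consist of $B^{T-l}$ copies of $\lambda^lp_i$. There are at most $mB^T\le n$ points.

The query for $G_{i,l}$ is $(W_i,\,U,\,V+\lambda^l\omega_i\nu)$. Its distance from any $x\in V$ is $\min\{f_i(x),\lambda^l\omega_i\}$. By (6), this equals $\lambda^l\omega_i$ on $G_{i,l}$. The cost of $G_{s,l+e}$ divided by the cost of $G_{i,l}$ is at most

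$$B^{-e}\min\big\{1,\;4^zB^{2e-2|s-i|}\big\}\le4^zB^{-(|e|+|s-i|)/2}.$$

Here we used $\min\{1,y\}\le y^{1/4}$ for $e>0$ and $\min\{1,y\}\le y$ for $e\le0$. Summing over $(s,e)\ne(i,0)$ gives at most

$$4^z\left[\Big(\frac{1+B^{-1/2}}{1-B^{-1/2}}\Big)^2-1\right].$$

This is at most $\delta$ once $B$ is large in terms of $z$ and $\delta$. Lemma 14 applies with $mT$ groups. □

## C GEOMETRY OF FAMILIES WITH FINITE CROSSING RATIO

### C.1 Preliminaries

Let $K$ be the core of $\mathcal D$. Every $|x|_W$ with $W\in\mathcal D$ depends only on the projection of $x$ onto $K^\perp$. Replacing each $W$ by $W\cap K^\perp$ therefore preserves $H$. We call $\mathcal D$ *core-free* if $K=\{0\}$.

For a linear map $A:\mathbb R^j\to\mathbb R^{d-j}$, let $G_A=\{(x,Ax):x\in\mathbb R^j\}$ be its graph. If $\|A\|\le1$, then

$$\tfrac1{\sqrt2}\|y-Ax\|_2\le|(x,y)|_{G_A}\le\|y-Ax\|_2. \tag{7}$$

The left inequality holds because $(x,y)\mapsto y-Ax$ has norm at most $\sqrt2$ and vanishes on $G_A$. It is an equality when $A$ is orthogonal.

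A simple sufficient condition for $H<\infty$ is that the members be nearly *isoclinic*, in the following sense.

**Lemma 15.** *Let $\kappa\ge1$. If $|x|_W\le\kappa|y|_W$ for all $V,W\in\mathcal D$ and all unit vectors $x,y\in V$, then $H\le\kappa$.*

*Proof.* Fix $V$, and let $\mu_W$ be the maximum of $|\cdot|_W$ on the unit sphere of $V$. If $\mu_W\le\mu_U$, then $|x|_W\le\mu_U\le\kappa|x|_U$ for all unit $x\in V$. The other case is symmetric. □

### C.2 Structure theorems

**Theorem 16.** *If $\mathcal D$ is connected and $H<\infty$, then any two distinct members intersect exactly in the core.*

*Proof.* Let $v$ belong to two distinct members, and let $\mathcal D_v$ be the set of members containing $v$. This set is closed in $\mathcal D$. We show that it is also open.

Given $V\in\mathcal D_v$, choose $W\in\mathcal D_v\setminus\{V\}$ and $u\in V\setminus W$. Every $U\in\mathcal D$ sufficiently close to $V$ satisfies $H|u|_U<|u|_W$. The first alternative of (1) then fails, so the second gives $|v|_U\le H|v|_W=0$. Hence $U\in\mathcal D_v$. By connectedness, $\mathcal D_v=\mathcal D$. □

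**Corollary 17.** *A family of hyperplanes with finitely many components has $H<\infty$ if and only if it is finite or its members share a $(d-2)$-dimensional subspace.*

*Proof.* For a finite family, $V=W$ in (1), so $H=1$. If the members share a $(d-2)$-dimensional subspace, factoring it out leaves a family of lines. Any two seminorms on a line are comparable, so again $H=1$.

Otherwise, some component contains distinct $V$ and $W$, and some $U\in\mathcal D$ does not contain $V\cap W$. Then $V\cap W$ and $V\cap U$ are distinct hyperplanes of $V$. A vector in each but not in the other shows that both alternatives of (1) fail for every constant. □

**Theorem 18.** *Let $m\ge1$. There is a connected core-free family in $\mathrm{Gr}(j,d)$ with $H<\infty$ that contains a $C^\infty$ submanifold of dimension $m$ if and only if there is a nonsingular bilinear map $\mathbb R^m\times\mathbb R^j\to\mathbb R^{d-j}$.*

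*Proof.* Suppose that $(a,x)\mapsto A_ax$ is a nonsingular bilinear map. By compactness and rescaling, there is $\mu>0$ with

$$\mu\|a\|_2\|x\|_2\le\|A_ax\|_2\le\|a\|_2\|x\|_2.$$

The graphs of $A_a$ with $\|a\|_2<1$ form a connected core-free $m$-dimensional manifold. By (7), every unit vector of $G_{A_a}$ has distance between $\frac\mu2\|a-b\|_2$ and $\|a-b\|_2$ from $G_{A_b}$. Lemma 15 gives $H\le2/\mu$.

Conversely, let $\mathcal D$ be a family as in the statement. Near one point of its submanifold, and in suitable orthonormal coordinates, the members of the submanifold are graphs of maps of norm at most 1. These maps form a smooth $m$-dimensional manifold $\mathcal M$. Theorem 16 and (7) give two properties, where $H'=\sqrt2H$:

1. $A-B$ is injective for distinct $A,B\in\mathcal M$.
2. For $A,B,C\in\mathcal M$, one of the seminorms $\|(B-A)x\|_2$ and $\|(C-A)x\|_2$ is at most $H'$ times the other for all $x$.

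*Step 1: all nonzero tangent maps at a point have the same kernel.* Let $P,Q\ne0$ be tangent to $\mathcal M$ at $A$, and suppose that $Pv=0\ne Qv$. For $\alpha>0$, apply property 2 to curves leaving $A$ with velocities $P$ and $\alpha Q$. Divide by the time parameter and pass to the limit along a sequence on which the same alternative holds. We obtain

$$\|Px\|_2\le H'\alpha\|Qx\|_2\ \text{ for all }x,\quad\text{or}\quad\alpha\|Qx\|_2\le H'\|Px\|_2\ \text{ for all }x.$$

The second statement fails at $v$. The first fails for small $\alpha$, because $P\ne0$. This proves the claim. Denote the common kernel by $N(A)$.

*Step 2: $N(A)=\{0\}$ for some $A$.* Suppose not, and take a smooth curve $A(t)$ in $\mathcal M$ with $A'(t)\ne0$. Restrict it to an interval on which $A'(t)$ has constant rank. The nonzero subspaces $N_t=\ker A'(t)$ then vary smoothly.

We claim that every smooth $v(t)\in N_t$ satisfies $v'(t)\in N_t$. Otherwise, after shifting the parameter, $y:=A'(0)v'(0)\ne0$. The function $(r,s)\mapsto A'(r)v(s)$ vanishes on the diagonal, so

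$$A'(r)v(s)=(s-r)y+O(r^2+s^2).$$

Integrating in $r$ gives, for $|s|\le|t|$,

$$\big(A(t)-A(0)\big)v(s)=t\big(s-\tfrac t2\big)y+O(|t|^3).$$

For small $t>0$, the map $A(t)-A(0)$ thus sends $v(t/2)$ to $O(t^3)$ and $v(-t/2)$ to $-t^2y+O(t^3)$. The map $A(-t)-A(0)$ does the same with the two vectors exchanged. Both alternatives of property 2 fail as $t\to0$, proving the claim.

A smooth matrix $E(t)$ whose columns form a basis of $N_t$ therefore satisfies $E'(t)=E(t)R(t)$ for a smooth square matrix $R(t)$. For any fixed row vector $\zeta$, the row $\zeta E(t)$ solves a homogeneous linear differential equation. If it vanishes once, it vanishes identically. Hence $N_t$ is constant. For a nonzero $v$ in this subspace, $A(t)v$ is constant although $A(t)$ is not. This contradicts property 1.

At a point with $N(A)=\{0\}$, the map $(P,x)\mapsto Px$ on $T_A\mathcal M\times\mathbb R^j$ is bilinear and nonsingular. □

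A semialgebraic set of dimension $m$ contains a smooth $m$-dimensional manifold, and the family constructed above is semialgebraic. Theorem 18 therefore characterizes the positive dimensions of connected core-free semialgebraic families with small coresets.

Fixing either argument of a nonsingular map gives $m\le d-j$ and $j\le d-j$. When $d\ge2j$, multiplication of polynomials attains $m=d-2j+1$. When $d=2j$, such a map is an $m$-dimensional space of $j\times j$ matrices whose nonzero elements are invertible. The largest possible $m$ is then

$$\rho(j)=8a+2^b,\qquad\text{where } j=2^{4a+b}\cdot(\text{odd}),\quad0\le b\le3$$

(Adams, 1962; Adams et al., 1965).

**Theorem 19.** *Let $\mathcal D$ be connected and core-free with $H<\infty$. If $\mathcal D$ is a compact manifold of dimension $d-j$ without boundary, then every nonzero vector lies in exactly one member, and $j\in\{1,2,4,8\}$. Each of these values occurs.*

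*Proof.* The sphere bundle $\{(V,x):V\in\mathcal D,\ x\in V,\ \|x\|_2=1\}$ is a compact manifold of dimension $d-1$ without boundary. By Theorem 16, the map $(V,x)\mapsto x$ into $\mathbb S^{d-1}$ is injective. Its image is closed by compactness and open by invariance of domain. It is therefore a homeomorphism onto $\mathbb S^{d-1}$, which proves the first assertion.

We obtain a fibre bundle with total space $\mathbb S^{d-1}$ and fibre $\mathbb S^{j-1}$. Since $j<d$, the fibre is contractible within the total space. It consequently has a continuous multiplication with a unit (Spanier & Whitehead, 1955). Among spheres, only $\mathbb S^0$, $\mathbb S^1$, $\mathbb S^3$ and $\mathbb S^7$ have one (Adams, 1960).

For existence, let $\mathbb A$ be the real numbers, complex numbers, quaternions or octonions. The subspaces $\{(x,ax):x\in\mathbb A\}$ for $a\in\mathbb A$, together with $\{0\}\times\mathbb A$, form a $j$-sphere in $\mathrm{Gr}(j,2j)$. This is the Hopf fibration. The distances from $(x,y)$ to these subspaces are $|y-ax|/\sqrt{1+|a|^2}$ and $|x|$. Since the norm is multiplicative, each distance is constant on the unit sphere of every member. Lemma 15 gives $H=1$. □

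### C.3 Verification of Table 1

**Finite families and hyperplanes.** In a finite family, $V=W$ in (1), so $H=1$. The hyperplane row is Corollary 17.

**Tilting a coordinate subspace.** Let the arc start at the coordinate subspace $V$, and let $W\ne V$ be a nearby member of the arc. Some standard basis vector $e\in V$ is not in $W$. Choose another standard basis vector $e'\in V$ and a coordinate subspace $U$ containing $e$ but not $e'$. Then $|e|_U=0<|e|_W$ and $|e'|_U=1$, while $|e'|_W\to0$ as $W\to V$. Hence $H=\infty$.

**Lines.** Two unit vectors of a real, complex or quaternionic line differ by a unit scalar. Multiplication by that scalar is an isometry preserving every such line. Lemma 15 applies with $\kappa=1$.

**Rigid motions.** By the equality case of (7), the distance from $(x,y)$ to a translated graph of an orthogonal map $R$ is $\|y-Rx-b\|_2/\sqrt2$. The clustering cost is thus a constant multiple of the usual registration cost.

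Graphs of maps in $SO(2)$ are complex lines, so $H=1$. The graphs for $SO(3)$ form a connected core-free family. Every rotation fixes an axis, so its graph meets that of the identity nontrivially. Theorem 16 gives $H=\infty$.

For $O(2)$, let $V$, $W$ and $U$ be the graphs of the identity, a small nontrivial rotation, and $\mathrm{diag}(1,-1)$. The vector $(e_1,e_1)$ lies in $V\cap U$ but not in $W$. The vector $(e_2,e_2)\in V$ has distance $\sqrt2$ from $U$ and arbitrarily small distance from $W$. Hence $H=\infty$.

**The curve $A_t=\mathrm{diag}(t,t^2)$.** We have $A_t-A_s=(t-s)\,\mathrm{diag}(1,t+s)$. Let $s,t,t'\in[0,1]$ with $|t-s|\le|t'-s|$. Then

$$t+s\le|t'-s|+2s\le3(t'+s),$$

so $\|(A_t-A_s)x\|_2\le3\|(A_{t'}-A_s)x\|_2$ for all $x$. By (7), $H\le3\sqrt2$. This family satisfies the hypothesis of Lemma 15 for no $\kappa$, as one sees by taking $s=0$ and $t\to0$.

On $[-1,1]$, the family is still connected and core-free, but $A_1-A_{-1}$ is singular. The two corresponding graphs meet nontrivially, so Theorem 16 gives $H=\infty$.
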